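# Sharp Properties and Evaluation Complexity of the γ-Iteration in the Four-Block Distance Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Chu and Doyle showed that the function whose level crossing is sought in the 2-block γ-iteration is continuous, decreasing, convex, and bounded by simple functions. Here the functions that occur are characterized exactly, and their theorems are extended to every 4-block problem by means of a Gramian. The Hankel norm of the original 4-block iteration is shown to be decreasing and log-convex where it is at least 1, and this threshold cannot be lowered. For rational data, the best bounds on the optimal norm obtainable from two bracketing Gramians are found. Finally, consider deterministic methods that know the standard lower bound and otherwise see a rational problem only through exact evaluations. In the worst case, relative accuracy ε costs $2\log_2\log(1/\varepsilon)+O(1)$ evaluations of the Gramian, but $\Theta(\log(1/\varepsilon))$ evaluations of its norm.

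## Notation

$L_2, L_\infty, H_2, H_\infty$: Lebesgue and Hardy spaces of vector or matrix functions on the unit circle.

$\mathbf P_+,\ \mathbf P_-$: the orthogonal projections of $L_2$ onto $H_2$ and $H_2^\perp$.

$\mathbf H_G=\mathbf P_-G|_{H_2}$, $\ \mathbf T_G=\mathbf P_+G|_{H_2}$: Hankel and Toeplitz operators.

$\mathbb D$: the open unit disc. For $-1<c<1$, $\ b_c(t)=(t-c)/(1-ct)$.

A scalar added to an operator stands for a multiple of $I$. Logarithms without a base are natural.

## 1. Introduction

The general distance problem (GDP) associated with a partitioned matrix function $R\in L_\infty$ asks for

$$\gamma_o=\min_{Q\in H_\infty}\left\|\begin{bmatrix}R_{11}-Q&R_{12}\\R_{21}&R_{22}\end{bmatrix}\right\|_\infty .$$

This is the 4-block problem, to which $H_\infty$ synthesis is reduced by the Youla parametrization [6,7]. In the 2-block problem the second block column is absent, and we write $R_1,R_2$ for the remaining blocks. In either case

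$$\gamma_o\ge\beta:=\max\left\{\big\|[R_{21}\ \ R_{22}]\big\|_\infty,\ \left\|\begin{bmatrix}R_{12}\\R_{22}\end{bmatrix}\right\|_\infty\right\}.$$

The γ-iteration tests a trial value $\gamma>\beta$ by spectral factorization. In the 2-block case one writes $\gamma^2-R_2^*R_2=M^*M$ with $M^{\pm1}\in H_\infty$ and compares $\sigma_{\max}(\gamma)=\|\mathbf H_{R_1M^{-1}}\|$ with 1. The main theorems of Chu and Doyle [6, Theorems 4.1 and 4.2] concern this case. They state that $\sigma_{\max}$ and $\lambda_{\max}=\sigma_{\max}^2$ are continuous, decreasing and convex, and that $(\gamma^2-\beta^2)^{1/2}\sigma_{\max}$ increases. The rate of convergence is left open there.

Faster iterations followed [4]. Scherer [15] and Li and Chang [14] obtained quadratically convergent algorithms from convexity properties of Riccati solutions, and [1] gives a numerically robust formulation. Quadratic convergence on each problem does not, however, bound the number of steps uniformly over problems. As far as we know, the best uniform bound has been the $O(\log(1/\varepsilon))$ of bisection. The recent minimax rates for concave root finding [17] require a bounded ratio of slopes, which is not available here.

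Section 2 attaches to each GDP an operator function $W$, called its Gramian. In the 2-block case $\|W\|=\lambda_{\max}$. Section 3 characterizes the functions $\|W\|$ and so extends the theorems of [6] to four blocks. It also determines how much of those theorems holds for the Hankel norm used in the original 4-block iteration. Section 4 replaces the scalar bounds of [6] by matrix bounds that are best possible for rational data. Section 5 finds, to within an additive constant, the worst-case number of evaluations of $W$ needed by a deterministic method. It also shows that a method seeing only $\lambda_{\max}$ needs exponentially more. Section 6 contains a counterexample.

## 2. The Gramian of a General Distance Problem

Define $\Gamma_R:H_2\oplus L_2\to H_2^\perp\oplus L_2$ by

$$\Gamma_R\begin{bmatrix}f_1\\f_2\end{bmatrix}=\begin{bmatrix}\mathbf P_-(R_{11}f_1+R_{12}f_2)\\R_{21}f_1+R_{22}f_2\end{bmatrix}.$$

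We use the known formula $\gamma_o=\|\Gamma_R\|$ ([6, Theorems 2.1 and 2.3], [8]).

Call a closed subspace $\mathcal E$ of the output space *admissible* if $\|(I-\mathbf P_{\mathcal E})\Gamma_R\|\le\beta$, where $\mathbf P_{\mathcal E}$ is the orthogonal projection onto $\mathcal E$. In the 2-block problem, the closure of the range of $\mathbf H_{R_1}$ is admissible. The next lemma supplies a substitute for four blocks.

**Lemma 2.1**

*Every GDP has an admissible subspace. If $R$ is rational, its dimension can be taken to be at most the McMillan degree of $R$.*

*Proof.* Let $G$ be the second block row of $R$ and $J$ its second block column. Split the input orthogonally into $u_+=(f_1,\mathbf P_+f_2)$ and $u_-=\mathbf P_-f_2$, and split the output into its $H_2$ and $H_2^\perp$ parts. Then

$$\Gamma_R=\begin{bmatrix}\mathbf T_G&0\\0&\mathbf P_-J|_{H_2^\perp}\end{bmatrix}+\begin{bmatrix}0&\mathbf H_{R_{22}^*}^*\\\mathbf H_R&0\end{bmatrix}.\tag{2.1}$$

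The first term has norm at most β. Hence the closure of the range of the second term is admissible. For rational $R$, Kronecker's theorem bounds the ranks of $\mathbf H_R$ and $\mathbf H_{R_{22}^*}$ by the numbers of poles of $R$ inside and outside the circle, respectively. ∎

Fix an admissible $\mathcal E$ and put

$$E=\mathbf P_{\mathcal E}\Gamma_R,\qquad F=\Gamma_R-E,\qquad \Lambda=\beta^2-F^*F .$$

Thus $0\le\Lambda\le\beta^2$. If $E=0$ then $\gamma_o=\beta$, so we assume $E\ne0$. Replacing $\mathcal E$ by the closure of the range of $E$ changes neither $E$ nor $F$, and we make this replacement.

It is convenient to use the variable $x=\gamma^2-\beta^2$, with $x_o=\gamma_o^2-\beta^2$. For $x>0$ define the *Gramian*, an operator on $\mathcal E$, and its norm:

$$W(x)=E(x+\Lambda)^{-1}E^*,\qquad\lambda(x)=\|W(x)\|=\sup_{\|f\|=1}\frac{\|Ef\|^2}{\gamma^2-\|Ff\|^2}.\tag{2.2}$$

Since $\|\Gamma_Rf\|^2=\|Ef\|^2+\|Ff\|^2$,

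$$W(x)\le I\iff x\ge x_o .\tag{2.3}$$

In the 2-block case, with the subspace named above, $W=\mathbf H_{R_1M^{-1}}\mathbf H_{R_1M^{-1}}^*$ and $\lambda(x)=\lambda_{\max}(\gamma)$. So $W$ is already formed in the usual iteration, which then retains only its largest eigenvalue.

**Lemma 2.2**

*Let $E$ be a matrix of full row rank $n$, and let $0\le\Lambda\le\beta^2$ be a matrix. Then $E(x+\Lambda)^{-1}E^*$ is the Gramian of a 2-block problem of degree $n$ with $\|R_2\|_\infty=\beta$.*

*Proof.* Take $R_1=z^{-1}[E\ \ 0]$ and $R_2=\operatorname{diag}((\beta^2-\Lambda)^{1/2},\beta)$. Then $\mathbf H_{R_1}f=z^{-1}[E\ \ 0]f(0)$, and $\mathbf T_{R_2^*R_2}$ acts on each Fourier coefficient separately. ∎

**Remarks**

(i) For rational $R$ and the subspace of Lemma 2.1, evaluating $W$ takes two spectral factorizations. Indeed, by (2.1),

$$F^*F=\mathbf T+XCX^*,\qquad E^*=XY,\qquad \mathbf T=\mathbf T_{G^*G}\oplus\mathbf P_-J^*J|_{H_2^\perp},$$

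where $X$ has finitely many rational columns and $C,Y$ are matrices, all independent of γ. With $\Theta=X^*(\gamma^2-\mathbf T)^{-1}X$, the matrix inversion lemma gives $W=Y^*(I-\Theta C)^{-1}\Theta Y$. The inverse of $\gamma^2-\mathbf T$ is obtained by factoring $\gamma^2-G^*G$ and $\gamma^2-J^*J$. Derivatives of $W$ require no further factorization.

(ii) Treating these operators as finite rank perturbations of Toeplitz operators is an old idea [9,12]. A state-space solution of the 4-block problem by two factorizations is given in [11].

## 3. Properties of γ-Iteration

We first determine which functions λ occur.

**Theorem 3.1**

*Fix $\beta\ge0$. For a function $\lambda:(0,\infty)\to(0,\infty)$ the following are equivalent.*

*(i) $\lambda=\|W\|$ for a GDP with $R\in L_\infty$ and lower bound β.*

*(ii) $1/\lambda$ is concave and $(x+\beta^2)\lambda(x)$ is nonincreasing.*

*(iii) $\lambda(x)=\lambda_{\max}(\gamma)$ for a 2-block problem with scalar $R_1,R_2\in L_\infty$ and $\|R_2\|_\infty=\beta$.*

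*When these hold, $x\lambda(x)$ is nondecreasing, and every positive power of λ is a continuous, strictly decreasing, log-convex function of γ.*

*Proof.* Clearly (iii) implies (i). Assume (i). By (2.2), λ is a supremum of functions $c/(x+\xi)$ with $c>0$ and $0\le\xi\le\beta^2$. Thus $1/\lambda$ is an infimum of affine functions. Also, $(x+\beta^2)/(x+\xi)$ is nonincreasing and $x/(x+\xi)$ is nondecreasing. This proves (ii) and the monotonicity statements. In terms of γ, each of the functions has the form $c/[(\gamma-d)(\gamma+d)]$ with $0\le d\le\beta$, and is log-convex. Their supremum is therefore log-convex, and hence continuous.

Now assume (ii), and let $\phi=1/\lambda$. The right derivative $m$ of φ at a point $y$ satisfies $m\ge\phi(y)/(y+\beta^2)$. So the corresponding supporting line is $m(x+\xi)$ with $\xi\le\beta^2$. This line is positive on $(0,\infty)$, so $\xi\ge0$. For $y\ge1$ we have $m\ge\phi(1)/(1+\beta^2)$, and concavity extends this bound to all $y$. Taking the lines at rational $y$ gives

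$$\lambda(x)=\sup_j\frac{c_j}{x+\xi_j},\qquad 0\le\xi_j\le\beta^2,\qquad \sup_jc_j<\infty .$$

Arrange the sequence so that each pair $(c_j,\xi_j)$ occurs infinitely often.

Choose disjoint arcs $I_j$ in a half circle. Choose unit vectors $f_j\in H_2$ whose $L_2$ norm off $I_j$ is at most $1/j$; shifted trigonometric polynomials will do. Then choose integers $n_j$ with $\|\mathbf P_+z^{-n_j}1_{I_j}f_j\|\le1/j$. Set

$$R_1=\sqrt{c_j}\,z^{-n_j},\qquad R_2=(\beta^2-\xi_j)^{1/2}\qquad\text{on }I_j,$$

and $R_1=0$, $R_2=\beta$ elsewhere.

Pointwise, $|R_1|^2\le\lambda(x)(\gamma^2-|R_2|^2)$, so (2.2) gives $\lambda_{\max}(\gamma)\le\lambda(x)$. On the other hand,

$$\|\mathbf H_{R_1}f_j\|^2=c_j+O(1/j),\qquad\|R_2f_j\|^2=\beta^2-\xi_j+O(1/j).$$

Insert $f_j$ in (2.2) and let $j\to\infty$ along the occurrences of any one pair. This gives the reverse inequality. ∎

**Remark**

Theorems 4.1 and 4.2 of [6] therefore hold for $\|W\|$ in every 4-block problem, and (ii) is a complete list of the restrictions on this function. The inequalities of [6, Theorem 4.2] must be read as nonstrict, since equality holds when $R_2^*R_2=\beta^2I$. For two blocks, the necessity of (ii) is immediate from the generalized eigenvalue problem in [6]. The additions here are the converse and the 4-block case.

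The 4-block iteration of [6, Theorem 3.3] (see also [5]) uses a different function. For $\gamma>\beta$ let

$$\Phi_l=I-R_{12}(\gamma^2-R_{22}^*R_{22})^{-1}R_{12}^*,\qquad \Phi_r=I-R_{21}^*(\gamma^2-R_{22}R_{22}^*)^{-1}R_{21},$$

$$Z=R_{11}+R_{12}(\gamma^2-R_{22}^*R_{22})^{-1}R_{22}^*R_{21}.$$

Both $\Phi_l$ and $\Phi_r$ are uniformly positive. Factor them as $\Phi_l=M_lM_l^*$ and $\Phi_r=M_r^*M_r$, with $M_l^{\pm1},M_r^{\pm1}\in H_\infty$. The quantity compared with 1 is

$$\sigma(\gamma)=\gamma^{-1}\big\|\mathbf H_{M_l^{-1}ZM_r^{-1}}\big\|,$$

which reduces to $\sigma_{\max}$ for two blocks.

**Theorem 3.2**

*Let $R\in L_\infty$.*

*(i) The function $\max\{\sigma,1\}$ is continuous, nonincreasing and log-convex on $(\beta,\infty)$. It is strictly decreasing on $(\beta,\gamma_o]$.*

*(ii) The function $(\gamma-\beta)(1+\sigma(\gamma))$ is nondecreasing on $(\beta,\infty)$.*

*(iii) The constant 1 in (i) is best possible. For each $s<1$ there is a real-rational $2\times2$ function $R$ of degree one for which $\max\{\sigma,s\}$ is neither monotone nor convex.*

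*Proof.* For $0\ne v=(g,f)\in H_2^\perp\oplus H_2$ define

$$q_v(\gamma)=\min_{g_2,f_2\in L_2}\left\{\gamma\big(\|v\|^2+\|g_2\|^2+\|f_2\|^2\big)-2\operatorname{Re}\left\langle R\begin{bmatrix}f\\f_2\end{bmatrix},\begin{bmatrix}g\\g_2\end{bmatrix}\right\rangle\right\}.$$

As a minimum of increasing affine functions, $q_v$ is concave and nondecreasing. Moreover, $q_v(\gamma)\ge0$ for all $v$ if and only if $\gamma\ge\|\Gamma_R\|=\gamma_o$. Completing the square in $(g_2,f_2)$ gives

$$q_v(\gamma)=\gamma\langle\Phi_lg,g\rangle+\gamma\langle\Phi_rf,f\rangle-2\operatorname{Re}\langle Zf,g\rangle .$$

Put $p_v=q_{(-g,f)}$, so that $p_v+q_v>0$. Multiplication by $M_r$ is a bijection of $H_2$, and multiplication by $M_l^*$ is a bijection of $H_2^\perp$. Therefore

$$\sigma=\sup_v\frac{2\operatorname{Re}\langle Zf,g\rangle}{\gamma(\|M_l^*g\|^2+\|M_rf\|^2)}=\sup_v\frac{p_v-q_v}{p_v+q_v}.\tag{3.1}$$

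The last quotient exceeds 1 exactly when $q_v<0$. In particular, $\sigma(\gamma)>1$ exactly when $\gamma<\gamma_o$.

Let $\mathcal V$ be the set of $v$ such that $q_v(\gamma_1)<0$ for some $\gamma_1>\beta$. For such $v$ we have $p_v>-q_v>0$ on $(\beta,\gamma_1]$. By monotonicity, $p_v>0$ on all of $(\beta,\infty)$. Writing $\sigma_1=\max\{\sigma,1\}$, we obtain from (3.1)

$$\tau:=\frac{\sigma_1-1}{\sigma_1+1}=\sup_{v\in\mathcal V}\ \max\{-q_v,0\}\cdot\frac1{p_v},$$

where an empty supremum is zero. Both factors are nonnegative, nonincreasing and convex. Hence so are their product and τ. It follows that $\log\sigma_1=2\operatorname{artanh}\tau$ is nonincreasing and convex, and thus continuous. If $\gamma_o>\beta$, it is positive before $\gamma_o$ and zero at $\gamma_o$, so convexity makes it strictly decreasing there. This proves (i).

By (3.1),

$$(\gamma-\beta)(1+\sigma)=\sup_v\ 2\max\{p_v,0\}\cdot\frac{\gamma-\beta}{p_v+q_v}.$$

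The first factor is nondecreasing. So is the second, because $p_v+q_v$ is positive and concave on $(\beta,\infty)$. This proves (ii). Part (iii) is proved in Section 6. ∎

**Remark**

The convexity theorem of Li and Chang [14] concerns the spectral radius of the product of two Riccati solutions. That function is convex and nonincreasing throughout its domain, whereas (iii) shows that σ need not be.

## 4. Best Possible Bounds

From now on $R$ is rational, $\mathcal E$ is finite-dimensional, and $\beta>0$. (If $\beta=0$, then $x_o=x\lambda(x)$ for every $x$.) In a fixed orthonormal basis of $\mathcal E$, $W(x)$ is a positive definite matrix.

Suppose that $W_a=W(a)$ and $W_b=W(b)$ are known, where $0<a<b$. Define

$$W_+(x)=(xS+T)^{-1},\qquad W_-(x)=\frac Ux+\frac V{x+\beta^2},$$

$$S=\frac{W_b^{-1}-W_a^{-1}}{b-a},\qquad T=\frac{bW_a^{-1}-aW_b^{-1}}{b-a},$$

$$U=\frac{ab\,[(a+\beta^2)W_a-(b+\beta^2)W_b]}{\beta^2(b-a)},\qquad V=\frac{(a+\beta^2)(b+\beta^2)[bW_b-aW_a]}{\beta^2(b-a)} .$$

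Substitution shows that both $W_\pm$ agree with $W$ at $a$ and $b$.

**Theorem 4.1**

*(i) $W_-(x)\le W(x)\le W_+(x)$ for $a\le x\le b$.*

*(ii) Each of $W_\pm$ is the Gramian of a rational 2-block problem with the same β.*

*(iii) Suppose $\|W_a\|>1\ge\|W_b\|$, and define $x_\pm\in(a,b]$ by $\|W_\pm(x_\pm)\|=1$. Then $[x_-,x_+]$ is the smallest interval containing $x_o$ for all problems with the given β, $W_a$, $W_b$. Moreover,*

$$\log\frac{x_+}{x_-}\le\frac14\left(\log\frac ba\right)^2 .\tag{4.1}$$

*Proof.* (i) Since $E$ maps onto $\mathcal E$,

$$v^*W(x)^{-1}v=\min\{\langle(x+\Lambda)f,f\rangle:\ Ef=v\}.$$

So $W^{-1}$ is concave, and on $[a,b]$ it lies above its chord $xS+T$. Inversion gives $W\le W_+$. Next, for $0\le\xi\le\beta^2$ the function

$$\frac{x(x+\beta^2)}{x+\xi}=x+\beta^2-\xi-\frac{\xi(\beta^2-\xi)}{x+\xi}$$

is concave. By the spectral theorem, $x(x+\beta^2)W(x)$ is concave. Its chord is $x(x+\beta^2)W_-(x)$, so $W\ge W_-$.

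(ii) The spectral theorem also gives

$$W_a>W_b,\qquad aW_a\le bW_b,\qquad(a+\beta^2)W_a\ge(b+\beta^2)W_b .$$

These imply $U,V\ge0$ and, after inversion, $S>0$ and $0\le T\le\beta^2S$. For $W_+$, apply Lemma 2.2 to the pair $S^{-1/2}$, $S^{-1/2}TS^{-1/2}$. For $W_-$, apply it to $[U^{1/2}\ \ V^{1/2}]$, $\operatorname{diag}(0,\beta^2I)$. The row rank is full because $W_-(a)>0$.

(iii) By (ii) and Theorem 3.1, the numbers $x_\pm$ are well defined. Part (i) gives $x_-\le x_o\le x_+$, and part (ii) shows that both endpoints are attained.

Choose $\theta\in(0,1]$ so that $W_\theta=(1-\theta)W_a+\theta W_b$ has norm 1. Let

$$A=(1-\theta)a+\theta b,\qquad H=\big((1-\theta)/a+\theta/b\big)^{-1}.$$

The function $1/(x+\xi)$ is convex in $x$ and concave in $1/x$. Hence every Gramian $\widetilde W$ with the given values satisfies $\widetilde W(A)\le W_\theta\le\widetilde W(H)$. Applied to $W_\pm$, this gives $H\le x_-\le x_+\le A$. Finally, with $h=\log(b/a)$,

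$$\frac AH=1+\theta(1-\theta)\frac{(b-a)^2}{ab}\le\cosh^2\frac h2\le e^{h^2/4}.\qquad∎$$

**Remarks**

(i) The endpoints require only standard matrix computations. The number $x_+$ is the largest eigenvalue of $S^{-1}(I-T)$, and

$$x_-+\beta^2=\left\|\begin{bmatrix}U^{1/2}&V^{1/2}\\\beta I&0\end{bmatrix}\right\|^2 .$$

(ii) The bracket of [6, Section 4] depends only on β and the norms of the two Gramians. It is therefore valid for the two extremal problems, and always contains the new bracket. Both are obtained from the same factorizations.

(iii) The forms of $W_\pm$ are matrix analogues of the principal representations in the Markov moment problem [13]. Rational interpolation is classical for scalar secular equations [3]. The use of matrix concavity to compute optimal $H_\infty$ norms appears in Scherer [15].

## 5. Convergence Rates

A *method* is a deterministic procedure that is given β and ε. It selects points $x>0$ adaptively, receives exact information at each, and must return $\hat\gamma$ with $|\hat\gamma-\gamma_o|\le\varepsilon\gamma_o$. It has no other access to $R$, and its memory and intermediate computations are unrestricted. Knowledge of β corresponds to the first step of the procedure in [6].

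Let $N_r(\varepsilon)$ be the least number of evaluations that suffices for all the rational problems of Section 4, when an evaluation returns $W(x),W'(x),\dots,W^{(r-1)}(x)$. Define $N_\lambda(\varepsilon)$ likewise when an evaluation returns $\lambda(x)$ and all derivatives of λ that exist at $x$. Throughout, $L=\log(1/\varepsilon)\ge1$.

**Theorem 5.1**

*For each $r\ge1$ there is a constant $C_r$ such that*

$$\log_2L+\log_{r+1}L-C_r\ \le\ N_r(\varepsilon)\ \le\ \log_2L+\log_{r+1}L+10 .$$

*The lower bound already holds for real-rational 2-block problems of degree one, with no bound on the matrix size. In particular, $N_1(\varepsilon)=2\log_2\log(1/\varepsilon)+O(1)$.*

*Proof of the upper bound.* It suffices to enclose $x_o$ in an interval of length at most $\varepsilon\gamma_o^2$. The corresponding interval for $\gamma_o$ then has length at most $\varepsilon\gamma_o$.

First evaluate at $\beta^2$ and put $\bar x=2\beta^2\lambda(\beta^2)$. From $EE^*/(x+\beta^2)\le W(x)\le EE^*/x$ we get

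$$x_o\le\|E\|^2\le\bar x\le2\|E\|^2\le2\gamma_o^2 .\tag{5.1}$$

Next evaluate at $\varepsilon\bar x/2$. If $W\le I$ there, we are done. Otherwise $x_o\in[\varepsilon\bar x/2,\bar x]$, an interval of length at most $2L$ in the variable $\log x$. Bisect it $\lceil\log_2(20L)\rceil$ times in that variable, using (2.3). This gives $x_o\in[a,b]$ with $b/a\le e^{1/10}<10/9$.

Let $D=E(a+\Lambda)^{-2}E^*$. For $a\le x\le y\le b$,

$$W(x)-W(y)\ge(a/b)^2(y-x)D\ge\tfrac23(y-x)D .\tag{5.2}$$

We construct nested closed intervals $I_k\ni x_o$ of lengths $a\delta_k$, starting with $I_0=[a,b]$. Stop if an interval is a single point. Otherwise, at step $k$, evaluate at any $x_k\in I_{k-1}$ distinct from $x_1,\dots,x_{k-1}$. Let $P_k$ be the matrix polynomial of degree less than $kr$ that interpolates $W$ with multiplicity $r$ at $x_1,\dots,x_k$. For the function $1/(x+\xi)$, the interpolation error is

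$$\frac1{x+\xi}\prod_{j=1}^k\left(\frac{x_j-x}{x_j+\xi}\right)^r .$$

On $I_{k-1}$ its modulus is at most $a\pi_k/(a+\xi)^2$, where $\pi_k=(\delta_0\cdots\delta_{k-1})^r$. Thus

$$-a\pi_kD\le W(x)-P_k(x)\le a\pi_kD\qquad(x\in I_{k-1}).\tag{5.3}$$

Let $y_k$ be the least point of $I_{k-1}$ at which $P_k\le I$, or the right endpoint if there is none. Put $\eta=\frac32a\pi_k$. The same matrix $D$ occurs in (5.2) and (5.3), and this has two consequences.

- If $x_o+\eta\in I_{k-1}$, then $P_k(x_o+\eta)\le W(x_o)\le I$, so $y_k\le x_o+\eta$.
- If $y_k+\eta\in I_{k-1}$, then $W(y_k+\eta)\le P_k(y_k)\le I$, so $x_o\le y_k+\eta$.

Each conclusion is trivial when its hypothesis fails. We may therefore take $I_k=I_{k-1}\cap[y_k-\eta,y_k+\eta]$, and then $\delta_k\le3\pi_k$.

Now $3\pi_1\le1/3$ and $3\pi_{k+1}=3\pi_k\delta_k^r\le(3\pi_k)^{r+1}$. Hence $\delta_k\le3^{-(r+1)^{k-1}}$, which is at most ε for $k=1+\lceil\log_{r+1}L\rceil$. Since $a\le\gamma_o^2$, this suffices. The number of evaluations is at most $3+\lceil\log_2(20L)\rceil+\lceil\log_{r+1}L\rceil$, which is within the stated bound. ∎

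*Proof of the lower bound.* We may assume that ε is small. Take $\beta=1$, and parametrize $x\in(0,\infty)$ by

$$s=\Big(\frac x{1+x}\Big)^{1/2},\qquad t=\frac{1-s}{1+s}\in(0,1),\qquad\text{so that }\gamma=(1-s^2)^{-1/2}.$$

By a Blaschke product we mean a nonconstant finite one with real coefficients.

*Step 1: a family of problems.* Let $B$ be a Blaschke product with $B(0)=1/3$, and put $\varphi(s)=(1-B(t))/(1+B(t))$. This function is real-rational, has positive real part for $\operatorname{Re}s>0$, and is imaginary on the imaginary axis. Foster's theorem [10] says that any such function has the form

$$\varphi(s)=a_0s+\sum_i\frac{a_is}{s^2+\nu_i^2},\qquad a_i\ge0,\quad\nu_i\ge0 .$$

With $\xi_i=\nu_i^2/(1+\nu_i^2)$ we have $1/(s^2+\nu_i^2)=(1-\xi_i)+(1-\xi_i)^2/(x+\xi_i)$. Since $\varphi(1)=1/2$, the constant terms cancel in

$$W_B(x):=\frac{2\varphi(s)}s-1=\sum_i\frac{2a_i(1-\xi_i)^2}{x+\xi_i}.$$

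We have $W_B(x)=1$ exactly when $B(t)=t$. Suppose $B$ has a fixed point in $(0,1)$. By Lemma 2.2, $W_B$ is then the Gramian of a real problem of degree one, and the fixed point corresponds to $x_o$. An evaluation at $x$ is determined by $B,\dots,B^{(r-1)}$ at the corresponding $t$.

*Step 2: the adversary.* We answer the method by Schur's algorithm [16]. We maintain an open disc Ω with real center and closure in $\mathbb D$, together with analytic maps $\Psi:\mathbb D^2\to\mathbb D$ and $g:\Omega\to\mathbb D$, such that:

(a) for every Blaschke product $A$, the function $B(t)=\Psi(t,A(t))$ is a Blaschke product with $B(0)=1/3$ that reproduces all answers given so far;

(b) $g$ is real at real points, and $\Psi(t,g(t))=t$ on Ω.

Every real $p\in\Omega$ is then a fixed point of some $B$ consistent with the answers: take $A=b_{-g(p)}\circ b_p$. If Ω has real diameter $(t_1,t_2)$, let

$$\ell=2\operatorname{artanh}t_2-2\operatorname{artanh}t_1 ,$$

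which is its length in the variable $\log s$.

We shall use the following estimate. If $0<\omega<1$ and $v$ lies in the open disc with diameter $(\omega,1)$, then $|1-\omega v|<1-\omega^2$. Therefore

$$1-|b_\omega(v)|^2=\frac{(1-\omega^2)(1-|v|^2)}{|1-\omega v|^2}>\frac{1-|v|^2}{1-\omega^2}.\tag{5.4}$$

Initially take $\Psi(t,y)=b_{-1/3}(ty)$ and $g(t)=b_{1/3}(t)/t$. Let the diameter of Ω correspond to $\varepsilon^{1/4}<s<1/2$. Its left endpoint is $t=1/3$, so (5.4) gives $|g|<1$ on Ω. Its length is $\ell_0=L/4-\log2$.

When the method selects a point ζ, choose a real $w\in\Omega$ as specified below. Put $c=g(w)$ and

$$\widetilde\Psi(t,y)=\Psi\big(t,b_{-c}(b_\zeta(t)^ry)\big),\qquad\tilde g=\frac{b_c\circ g}{b_\zeta^{\,r}} .$$

The derivatives of order less than $r$ of $\widetilde\Psi(t,A(t))$ at ζ do not depend on $A$, and they supply the answer. Properties (a) and (b) persist on any disc $\widetilde\Omega\subset\Omega$ with real center on which $|b_c\circ g|<|b_\zeta|^r$.

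*Step 3: the new disc.* Real automorphisms of $\mathbb D$ preserve ℓ and the pseudo-hyperbolic distance $|b_\zeta(t)|$. For the estimates we may therefore assume that $\Omega=\{|t|<\rho\}$, where $\ell=4\operatorname{artanh}\rho$, and that $\zeta\le0$. Write $t=\rho v$ and $w=\rho\omega$.

The Schwarz–Pick lemma gives $|b_c(g(t))|\le|b_\omega(v)|$. For $\operatorname{Re}t>0$ we also have $|b_\zeta(t)|\ge|t|$, because

$$|t-\zeta|^2-|t|^2|1-\zeta t|^2=\zeta^2(1-|t|^4)-2\zeta(1-|t|^2)\operatorname{Re}t\ge0 .$$

It is thus enough to find a disc of values $v\in\mathbb D$ on which $\operatorname{Re}v>0$ and $|b_\omega(v)|<(\rho|v|)^r$. There are two choices.

*Choice A.* Let $\omega=(1-\frac1{2r})^{1/2}$ and $\kappa=\log2+2\operatorname{artanh}\omega$. Suppose $\ell>2\kappa$, so that $\rho>\omega$. On the $v$-disc with diameter $(\omega,\rho)$, (5.4) gives

$$1-|b_\omega(v)|^2>2r(1-|v|^2)\ge1-|v|^{4r}\ge1-(\rho|v|)^{2r}.$$

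Since $2\operatorname{artanh}\rho^2\ge2\operatorname{artanh}\rho-\log2$, the new length satisfies

$$\tilde\ell=2\operatorname{artanh}\rho^2-2\operatorname{artanh}(\rho\omega)\ge\ell/2-\kappa .$$

*Choice B.* Let $\omega=1/2$ and $\eta=\frac12(\rho/4)^r$. For $|v-\frac12|<\eta$ we have $|b_\omega(v)|<2\eta<(\rho|v|)^r$. The new disc has Euclidean radius $\rho\eta$ in the variable $t$. Among discs with this radius, the centered one has the least ℓ. So $\tilde\rho=\tanh(\tilde\ell/4)\ge\rho\eta$, and

$$\tilde\rho/8\ge(\rho/8)^{r+1}.$$

*Step 4: counting.* Use Choice A for the first $j_1=\lfloor\log_2(\ell_0/(2\kappa+2))\rfloor$ evaluations. After $j$ of them, $\ell\ge2^{-j}\ell_0-2\kappa$. Hence the choice is available each time, and at the end $\ell\ge2$. At that point $\rho\ge\tanh\frac12>8e^{-3}$.

Use Choice B for the next $j_2=\lfloor\log_{r+1}(L/6)\rfloor$ evaluations. Afterwards,

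$$\ell\ge4\rho\ge32\exp\big(-3(r+1)^{j_2}\big)\ge32\sqrt\varepsilon .$$

On the initial diameter, $\gamma<2$ and $d\gamma/d\log s\ge s^2\ge\sqrt\varepsilon$. So two problems consistent with all the answers have optimal norms below 2 that differ by more than $4\varepsilon$. No output is correct for both. Thus $N_r(\varepsilon)>j_1+j_2$, which proves the bound. ∎

The next theorem shows that retaining only the largest eigenvalue of $W$ increases the worst-case count exponentially.

**Theorem 5.2**

$$\log_{24}\frac1{60\varepsilon}\ \le\ N_\lambda(\varepsilon)\ \le\ \log_2\frac1\varepsilon+3 .$$

*The lower bound already holds for real-rational 2-block problems of unrestricted degree.*

*Proof.* The upper bound follows from (5.1) by bisecting $[0,\bar x]$.

For the lower bound, consider a method that uses $N$ evaluations. Take $\beta=1$ and $d_j=4^{-N-1}6^{-j}$. We choose numbers $p_0=0$ and $p_{j+1}=p_j+e_j$, with $e_j\in\{0,d_j/3\}$. All of them lie in $[0,d_0]$. For $0\le j\le N+1$ put

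$$V_j(x)=\min\{2^{2N+2-j}(x-p_j),\ 2^j(x-p_j)\},\qquad\lambda_j=\Big(1+\min_{i\le j}V_i\Big)^{-1}.$$

Each line $m(x-p)$ occurring here has $0\le1/m-p\le1$, and

$$\frac1{1+m(x-p)}=\frac{1/m}{x+(1/m-p)} .$$

By Lemma 2.2, $\lambda_j$ is the norm of a diagonal Gramian. For this problem $x_o=p_j$.

Passing from $V_j$ to $V_{j+1}$ halves the left slope, doubles the right slope, and moves the corner by $e_j$. Consequently $V_{j+1}\ge V_j$, and hence $\lambda_{j+1}=\lambda_j$, outside $[p_j-e_j,\ p_j+2e_j]$.

Suppose that the first $j$ answers agree with $\lambda_j$, and that the first $j$ points are at distance at least $d_j$ from $p_j$. Either value of $e_j$ leaves the function unchanged near all those points. Given the next point, choose $e_j$ so that its distance from $p_{j+1}$ is at least $d_j/6=d_{j+1}$, and answer using $\lambda_{j+1}$. The earlier points are at distance at least $2d_j/3$ from $p_{j+1}$, so the induction continues.

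After $N$ evaluations, both values of $e_N$ are consistent with the answers. The resulting optimal norms satisfy

$$|\gamma^2-\tilde\gamma^2|=24^{-N}/12,\qquad\gamma^2,\tilde\gamma^2\le5/4 .$$

An output correct for both forces $|\gamma-\tilde\gamma|\le\varepsilon(\gamma+\tilde\gamma)$. Therefore $24^{-N}/12\le5\varepsilon$. ∎

**Remarks**

(i) The method of Theorem 5.1 solves polynomial eigenvalue problems of increasing degree. One may instead follow the logarithmic bisection by repeated use of Theorem 4.1, evaluating at both new endpoints. By (4.1), this takes at most $3\log_2L+O(1)$ evaluations and stores only two Gramians.

(ii) For scalar equations, Ye [18] obtained $O(\log\log)$ bounds by combining a logarithmic search with Newton's method. The local order $r+1$ for interpolation with full memory is classical; see Brent, Winograd and Wolfe [2]. Theorem 5.1 makes these ideas uniform for matrix functions, with no assumption on eigenvalue gaps or on $\gamma_o-\beta$. It also shows that the costs of the two phases must be added.

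(iii) The closest result to Theorem 5.2 is that of Wang, Chen and Xia [17]. They obtain the minimax error $\exp(-N\log N+O(N))$ for concave functions with a fixed ratio of slopes, and their lower bound also uses successive local modifications. Here the ratio can be exponentially large in $N$ when $\gamma_o$ is near β, which excludes any uniform superlinear rate.

## 6. Example

The following example proves Theorem 3.2(iii). For $0<\delta<1/2$ let

$$R=\begin{bmatrix}-(1-\delta)/z&\delta/z\\\delta&1\end{bmatrix},\qquad\beta^2=1+\delta^2 .$$

Then

$$\Phi_l=\Phi_r=1-\frac{\delta^2}{\gamma^2-1},\qquad Z=\frac1z\left(\frac{\delta^2}{\gamma^2-1}-(1-\delta)\right),$$

and so

$$\sigma(\gamma)=\frac{|\delta^2-(1-\delta)(\gamma^2-1)|}{\gamma(\gamma^2-1-\delta^2)} .$$

Define $\gamma_1^2=1+\delta^2/(1-\delta)$ and $\gamma_2^2=1+\delta$. We have $\beta<\gamma_1<\gamma_2$, and

$$\sigma(\gamma_1)=0,\qquad\sigma(\gamma_2)=\frac{1-2\delta}{(1-\delta)\sqrt{1+\delta}},\qquad\lim_{\gamma\to\infty}\sigma(\gamma)=0 .$$

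As $\delta\to0$, $\sigma(\gamma_2)\to1$. Given $s<1$, choose δ so that $\sigma(\gamma_2)>s$. Then $\max\{\sigma,s\}$ is larger at $\gamma_2$ than at $\gamma_1$ and at all sufficiently large γ. It is therefore neither monotone nor convex.

**Remark**

For the same problem, the subspace of Lemma 2.1 is one-dimensional, and

$$W=\frac1{\gamma^2}\left((1-\delta)^2+\delta^2+\frac{\delta^4}{\gamma^2-\beta^2}\right).$$

This function is decreasing and log-convex on all of $(\beta,\infty)$. It also has the form of $W_-$, so the lower bound of Theorem 4.1 gives $\gamma_o$ exactly from any two bracketing evaluations.

## 7. Conclusions

The properties found by Chu and Doyle for two blocks hold for four blocks when the iteration is based on the Gramian, and Theorem 3.1 gives them in necessary and sufficient form. The original 4-block Hankel norm is monotone and convex up to the optimum, but need not be beyond it.

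For rational data, keeping the whole Gramian gives best possible two-point brackets. It also reduces the worst-case number of evaluations from $\Theta(\log(1/\varepsilon))$ to $2\log_2\log(1/\varepsilon)+O(1)$, uniformly in the degree and the data. These counts assume exact arithmetic and a known β. The lower bounds concern deterministic methods that see $R$ only through the stated evaluations.
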